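# Width-free training dynamics of deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based training is believed to keep a deep network near a low-dimensional structure, however many parameters it has. Outside the kernel regime, the known results for deep nonlinear networks either degrade with the width or stop at a finite time. We prove a bound that is uniform in both. Fix an architecture built from matrix products, ReLU-type nonlinearities and functions of inner products. This class includes perceptrons, convolutional and residual networks, and softmax attention. Then the part of any gradient flow trajectory on which the weights have operator norm at most $B$ has length at most $cB$, where $c$ does not depend on the width, the initialization or the values of the data. As a consequence, weight updates stay close to a fixed subspace of width-independent dimension. For perceptrons with the square loss, $c$ is singly exponential in the depth and the sample size, and exponential growth in the sample size is unavoidable. The same method describes the infinite-width feature-learning limit of ReLU networks of any depth. In classification, once the loss is below the separation threshold, the normalized predictor converges to a stationary point of the margin problem. In regression with generic labels, if the limit fits the data, it converges exponentially and finite networks approach it uniformly in time. The proofs rest on an exact compression of the forward and backward passes to a bounded width.

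## 1 Introduction

One of the main hopes of deep learning theory is that training is much simpler than the number of parameters suggests. This paper proves such a statement for deep ReLU networks, at every width, from every initialization and over an infinite time horizon.

**Low-dimensional structure.** The usual route to implicit bias has two steps: rewrite the gradient flow in a reduced variable, then recognize a mirror flow. Marcotte, Peyré and Gribonval (2026) carry out the first step for ReLU networks on any directed acyclic graph. Using conservation laws, they show that the path-lifting follows a Riemannian flow of its own, locally and for a dense set of initializations. Their reduction removes one dimension per hidden neuron, so the reduced dimension still grows quadratically with the width. The second step is available only for special parametrizations (Azulay et al., 2021; Li et al., 2022), and an exact regularizer can fail to exist for a single ReLU neuron (Vardi and Shamir, 2021).

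Width-independent reductions are known for linear networks (Yaras et al., 2023; Zhang and Peyré, 2026). For deep ReLU networks, rank bounds such as those of Timor et al. (2023) concern solutions of norm minimization problems. Conservation laws (Du et al., 2018) control the change of $\|W\|_F^2$ for a hidden matrix $W$. They do not control its displacement when $\|W(0)\|_F^2$ is of the order of the width, as it is for standard initializations.

**Long times and large widths.** At a fixed width, bounded trajectories have finite length (Kurdyka, 1998; Bolte et al., 2007), and homogeneous classifiers converge in direction (Lyu and Li, 2020; Ji and Telgarsky, 2020). The constants depend on the number of parameters. In the explicit length bound of D'Acunto and Kurdyka (2006) this dependence is exponential.

Infinite-width limits with feature learning are constructed on finite time intervals (Yang and Hu, 2021; Bordelon and Pehlevan, 2022). Their long-time behavior is understood for deep linear networks (Chizat et al., 2024). For nonlinear networks, convergence as $t\to\infty$ is usually a hypothesis (Chizat and Bach, 2018, 2020; Nguyen and Pham, 2023; Petit et al., 2026). Chizat and Bach (2020) state it as an open question for two-layer classifiers. Ji and Telgarsky (2020) point to the obstacle: it is unclear whether infinitely wide networks are definable in an o-minimal structure.

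**Our main contributions.** We show that the quantity needed by these arguments is definable, even when the width is left free. It is the smallest gradient norm among all networks with given outputs and a given bound on the operator norm. The paper follows the chain

$$\text{Exact compression}\implies\text{Slope inequality}\implies\text{Width-free length}\implies\text{Low rank}.$$

We first compress any network to a bounded width, keeping its outputs and its gradient norm and not increasing operator norms (Theorem 2.5). This yields an integral inequality for the smallest gradient norm (Theorem 2.6), our main length bound (Theorem 2.7), and the low-rank structure of the updates (Corollary 2.8). Proposition 2.9 estimates the constant from both sides.

We then treat situations where the weights need not be bounded. The final loss belongs to a finite set that is the same for all widths, and for generic labels interpolation is exponentially fast at a width-free rate (Theorem 3.1). In classification the normalized predictor has width-free length (Theorem 3.2). Together these results give convergence and implicit bias theorems for infinitely wide ReLU networks of arbitrary depth (Theorem 3.3).

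## 2 Dynamics of networks of arbitrary width

We describe an architecture as a list of instructions that does not mention the width, in the style of the tensor programs of Yang and Hu (2021). Throughout, *definable* refers to the o-minimal structure generated by polynomials and the exponential (Wilkie, 1996). The facts we use about it are listed in Appendix A.

**Definition 2.1 (Architecture).** An architecture has finitely many trained parameters, which are scalars, vectors or square matrices, and finitely many untrained scalars $\omega$, called the data. It is a finite list of instructions, each creating a new variable from earlier ones:

- **(I1)** $v=Wu$ or $v=W^\top u$, with $W$ a trained matrix and $u$ a vector;
- **(I2)** $b=\langle u,v\rangle$, with $u,v$ vectors;
- **(I3)** $b=\chi(a)$, with $a$ a tuple of scalars;
- **(I4)** $v_j=\sigma(u_j;a)$ for every coordinate $j$, with $u$ a tuple of vectors and $a$ a tuple of scalars.

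The functions $\chi$ and $\sigma$ are definable and locally Lipschitz, and $\sigma(tu;a)=t\sigma(u;a)$ for $t\ge0$. Some created scalars $F=(F_1,\dots,F_k)$ are the outputs. The network of width $m$ has its vectors in $\mathbb R^m$ and its matrices in $\mathbb R^{m\times m}$.

We write $\theta$ for the trained parameters and $\|\theta\|$ for their Euclidean norm. We write $\|\theta\|_{\rm op}$ for the largest of the absolute values of the scalars, the Euclidean norms of the vectors and the operator norms of the matrices. The instructions include the forward passes of all $n$ training samples, so $n$ is part of the architecture.

**Example 2.2 (ReLU perceptrons).** Let $f_\theta(x)=W_L\,\mathrm{ReLU}(W_{L-1}\cdots\mathrm{ReLU}(W_1x))$, with $x\in\mathbb R^d$ and scalar output. The columns of $W_1$ and the row $W_L$ are trained vectors, and $W_1x$ is an instance of (I4). Unequal widths are padded with zero neurons, which receive zero gradient. Only the restriction of $W_1$ to the span of the inputs affects the loss or moves, so for length bounds we may take $d=n$.

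For perceptrons we let $\|\theta\|_{\rm op}=\max_l\|W_l\|_{\rm op}$. This is at least the general norm, so all bounds below remain valid. Gaussian entries of variance $O(1/m)$ give $\|\theta(0)\|_{\rm op}=O(1)$ with high probability. Euclidean gradient flow from this initialization is the maximal-update, or feature-learning, scaling (Yang and Hu, 2021; Yang et al., 2023).

**Example 2.3 (Other layers).** Biases, residual connections, leaky ReLU and max-pooling are instances of (I4). Convolutional and recurrent layers reuse a matrix in several instructions (I1). Softmax attention with a fixed number of heads and tokens combines all four instructions. The normalization $u\mapsto u/\sqrt{\epsilon+\|u\|^2}$ combines (I2)–(I4). The square, logistic and cross-entropy losses are instances of (I3).

### 2.1 Gradient flows in the presence of kinks

ReLU trajectories can slide along the sets where a preactivation vanishes, so our notion of gradient has to cover these sets. With $\partial$ the Clarke subdifferential, let $\Lambda_\chi(a)=\mathrm{span}\{(\xi,1):\xi\in\partial\chi(a)\}$, and define $\Lambda_\sigma$ likewise.

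**Definition 2.4 (Backward pass).** A backward pass at $\theta$ with seed $p\in\mathbb R^k$ attaches a message $\delta_{y\to x}$ to each argument $x$ of the instruction creating $y$. The adjoint $\bar x$ is the sum of the messages received by $x$, plus $p_i$ if $x=F_i$. The messages obey the following rules:

- for $v=Wu$: $\delta_{v\to u}=W^\top\bar v$ and $\delta_{v\to W}=\bar vu^\top$, and symmetrically for $v=W^\top u$;
- for (I2): $\delta_{b\to u}=\bar b\,v$ and $\delta_{b\to v}=\bar b\,u$;
- for (I3): $(\delta_{b\to a},\bar b)\in\Lambda_\chi(a)$;
- for (I4): $\delta_{v\to a}=\sum_j\zeta_j$, for some $\zeta_j$ with $((\delta_{v\to u})_j,\zeta_j,\bar v_j)\in\Lambda_\sigma(u_j;a)$.

The adjoints of the trained parameters form a vector $g$, and $\mathcal G(\theta,p)$ is the set of all such $g$.

Ordinary backpropagation uses only the elements $\bar b\,(\xi,1)$ and $\bar v_j(\xi,1)$ of these spans. Let $\mathcal D(\theta,p)$ be the convex hull of its results. The rules are linear in the seed and the messages, so $\mathcal D\subset\mathcal G$. Moreover $\mathcal D(\theta,p)$ contains the Clarke subdifferential of $p\cdot F$ (Bolte and Pauwels, 2021).

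When the loss $\ell$ is the only output, a *gradient flow* is a locally absolutely continuous curve with

$$\dot\theta(t)\in-\mathcal D(\theta(t),1)\quad\text{for almost every }t\ge0.\tag{1}$$

This includes every solution of $\dot\theta\in-\partial\ell(\theta)$. Uniqueness is never assumed. By Lemma A.1, $\frac{d}{dt}\ell(\theta(t))=-\|\dot\theta\|^2$ almost everywhere.

### 2.2 Can a wide network be flatter than a narrow one?

A trajectory can only be long if it crosses regions where the gradient is small. The next theorem, proved in Appendix B, shows that beyond a fixed width no smaller gradients become available.

**Theorem 2.5 (Exact compression).** Every architecture has a width $N$ with the following property. For all data, every width $m$, all $\theta$ and $p$, and every $g\in\mathcal G(\theta,p)$, there is a linear map $\Pi$ from parameters of width $m$ to parameters of width $N$ such that

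$$F(\Pi\theta)=F(\theta),\qquad \Pi g\in\mathcal G(\Pi\theta,p),\qquad\langle\Pi g,\Pi\theta'\rangle=\langle g,\theta'\rangle\ \text{ for all }\theta'.$$

In particular $\|\Pi g\|=\|g\|$. The map $\Pi$ increases neither $\|\cdot\|$ nor $\|\cdot\|_{\rm op}$.

Carathéodory's theorem is a standard way to reduce the width of a shallow network (Bach, 2017). The closest deep result we know is due to Jacot et al. (2022), who apply it to the covariances of the forward pass to obtain narrow minimizers of the $\ell_2$-regularized loss. Wang et al. (2026) compress a given deep network approximately. Theorem 2.5 also preserves the backward pass, exactly and at every parameter, which is what makes it useful for dynamics.

Define the least slope over all widths, with $\inf\emptyset=\infty$, by

$$\mu_B(z)=\inf\big\{\|g\|:\ m\ge1,\ \|\theta\|_{\rm op}\le B,\ F(\theta)=z,\ \|p\|=1,\ g\in\mathcal G(\theta,p)\big\}.$$

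**Theorem 2.6 (Slope inequality).** The function $\mu_B(z)$ is definable in $(\omega,B,z)$. There is a constant $c$, depending only on the architecture, such that for all data, all $B>0$ and every axis-parallel cube $Q\subset\mathbb R^k$ of side $a$,

$$\int_Q\frac{dz}{\mu_B(z)}\le c\,B\,a^{k-1}.$$

The proof is in Appendix C. After compression it follows the talweg method (D'Acunto and Kurdyka, 2006; Bolte et al., 2010).

### 2.3 Finite length and low rank

We can now state the main result. It and its corollary are proved in Appendix C.

**Theorem 2.7 (Width-free length).** For every architecture whose output is the loss, there is a constant $c$ such that, for all data, all widths, every gradient flow and every $B>0$,

$$\int_{\{t\ge0\,:\ \|\theta(t)\|_{\rm op}\le B\}}\|\dot\theta(t)\|\,dt\le cB.$$

As soon as there is a hidden matrix, the region $\|\theta\|_{\rm op}\le B$ has Euclidean diameter at least $2B\sqrt m$. A wide network therefore travels a vanishing fraction of this diameter while it is in the region, no matter how long it trains.

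**Corollary 2.8 (Low-rank updates).** Let $T\in(0,\infty]$ and suppose $B=\sup_{t<T}\|\theta(t)\|_{\rm op}$ is finite. For a trained matrix $W$ that appears in $q$ instructions, put $\Delta(t)=W(t)-W(0)$. Then the nuclear norm satisfies $\|\Delta(t)\|_*\le\sqrt q\,cB$ for all $t<T$. Moreover, for each $r\ge1$ there is an orthogonal projector $P$ of rank at most $r$, the same for all matrices and all $t<T$, such that

$$\|\Delta(t)-P\Delta(t)P\|_{\rm op}\le\frac{3cB}{\sqrt r}.$$

The constant is large, and it has to be (see Appendix D for a proof).

**Proposition 2.9.** For ReLU perceptrons of depth $L$ with the square loss on $n$ samples, Theorem 2.7 holds with $c\le2^{(nL)^{O(1)}}$. For $L=2$ and $n=8K$ with $K\ge3$, every valid constant satisfies $c\ge2^{n/8}/(320\,n)$.

**Remark 2.10.** Two restrictions in Definition 2.1 cannot be dropped. Consider, for $u\in\mathbb R^m$,

$$\ell_1(u)=\tfrac14\|u\|^4-\tfrac12\langle u,Au\rangle,\qquad\ell_2(u)=(\|u\|^2-1)^2+\textstyle\sum_ju_j^4 .$$

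The first loss uses an untrained matrix $A=\mathrm{diag}(a_j)$ with $1\le a_1<\dots<a_m\le2$. The second uses the activation $u_j^2$, which is not 1-homogeneous.

Start with the first $j$ coordinates positive and the others zero. The flow of $\ell_1$ converges to $\sqrt{a_j}\,e_j$, because the ratios $u_i/u_j$ decay for $i<j$. The flow of $\ell_2$ converges to $(e_1+\dots+e_j)/\sqrt{j+1}$, because it is an entropic mirror flow of a strictly convex function of $(u_i^2)$. By continuous dependence, an initialization with $1\ge u_1\gg u_2\gg\dots\gg u_m>0$ passes near all $m$ of these limits. The norms stay bounded independently of $m$, while the lengths are at least of order $m$ and $\sqrt m$ respectively.

## 3 Application to regression, classification and infinitely wide networks

None of the results in this section assumes that the weights stay bounded.

### 3.1 Regression

The following theorem, proved in Appendix E, rests on a width-free form of the Sard theorem at infinity of Kurdyka, Orro and Simon (2000).

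**Theorem 3.1.** Fix an architecture and its data.

(i) If the loss is bounded below at each width, there is a finite set that contains $\lim_{t\to\infty}\ell(\theta(t))$ for every width and every gradient flow.

(ii) Let $\ell=\frac12\|r\|^2$ with $r=F(\theta)-y$, where $F$ does not depend on $y$. For almost every $y$ there are $\epsilon,\kappa>0$ such that the following holds at every width. If $\|r(T)\|\le\epsilon$ and $B=e^{\epsilon/\kappa}(1+\|\theta(T)\|_{\rm op})$, then for all $t\ge T$,

$$\|\theta(t)\|_{\rm op}\le B,\qquad\|r(t)\|\le\epsilon\, e^{-\kappa^2(t-T)/B^2},\qquad\int_t^\infty\|\dot\theta\|\le\frac B\kappa\|r(t)\|.$$

### 3.2 Classification

Consider a ReLU perceptron with labels $y_i=\pm1$ and margins $F_i(\theta)=y_if_\theta(x_i)$. The loss is $\ell=\sum_i\lambda(F_i)$, where $\lambda(z)=e^{-z}$ or $\lambda(z)=\log(1+e^{-z})$. Once $\ell<\lambda(0)$ the weights diverge, and the object of interest is the normalized predictor

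$$h_t=\frac{f_{\theta(t)}}{\min_iF_i(\theta(t))}.$$

We measure predictors in the supremum norm on the unit ball of $\mathbb R^d$. The next theorem (see Appendix F for a proof) makes the directional convergence of Ji and Telgarsky (2020) uniform in the width.

**Theorem 3.2.** Fix the depth, the data and $B,\delta>0$. There is a constant $C$ such that, at every width, every gradient flow with $\|\theta(0)\|_{\rm op}\le B$ and $\ell(\theta(0))\le\lambda(\delta)$ yields a curve $(h_t)_{t\ge0}$ of length at most $C$.

### 3.3 Infinitely wide deep networks

Fix the depth, the data and a nonnegative loss of the predictions. Let $(\theta^m)$ be gradient flows of ReLU perceptrons of widths $m\to\infty$, with $\sup_m\|\theta^m(0)\|_{\rm op}<\infty$. The energy identity gives $\|\theta^m(t)-\theta^m(s)\|\le C\sqrt{|t-s|}$.

By the Arzelà–Ascoli theorem, $f_{\theta^m(t)}$ and $\|\theta^m(t)\|_{\rm op}$ converge along a subsequence, locally uniformly in $t$, to some $f_t$ and $b(t)$. We call any such pair an *infinite-width limit*. By Example 2.2 this covers the feature-learning limit. The following theorem is proved in Appendix G.

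**Theorem 3.3.** Every infinite-width limit, at every depth, has the following properties.

(i) Either $b(t)\to\infty$, or $(f_t)$ has finite length and converges as $t\to\infty$.

(ii) For the square loss and almost all labels: if the training loss of $f_t$ tends to zero, then $f_t$ converges exponentially fast, and $\sup_{t\ge0}\|f_{\theta^m(t)}-f_t\|_\infty\to0$ along the subsequence.

(iii) For the exponential or logistic loss: if the training loss of $f_t$ is below $\lambda(0)$ at some time, then $f_t/\min_iy_if_t(x_i)$ converges to a function $h$. On any finite set of inputs containing the training set, $h$ agrees with a finite perceptron $\theta^\circ$ of depth $L$ that satisfies

$$\min_iF_i(\theta^\circ)=1,\qquad\theta^\circ\in\mathcal G(\theta^\circ,\alpha),\qquad\alpha\ge0,\qquad\alpha_i\big(F_i(\theta^\circ)-1\big)=0.\tag{2}$$

In particular, its weight matrices have rank at most $n$.

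The relations (2) are the stationarity conditions for minimizing $\frac12\|\theta\|^2$ subject to $F_i(\theta)\ge1$, with derivatives at kinks understood as in Definition 2.4. We do not claim that the margin is globally maximal or that the multipliers converge.

## Conclusion

For architectures with homogeneous nonlinearities, a network of bounded width already realizes the smallest gradient norms available at any width. This gives a width-free length bound, low-rank updates at all times, and long-time convergence theorems for infinitely wide deep ReLU networks.

The results are asymptotic: over moderate times the elementary length bound $\sqrt{t\,\ell(\theta(0))}$ is better. They do not cover discrete steps, untrained wide layers, or activations such as GELU. Proposition 2.9 rules out a polynomial constant in the worst case. Whether one holds for typical data and random initializations remains open.

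## A Two lemmas on definable functions

We use the following published facts. The first four are in van den Dries (1998), and the last is Theorem 5.8 of Davis et al. (2020).

- **(O1)** Sets described by first-order formulas over definable sets are definable. This covers infima, Clarke subdifferentials, and the graph of $\mathcal G$ at a fixed width.
- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** A definable map on $Z\subset\mathbb R^k$ is $C^1$ on a definable open set $O\subset Z$ with $Z\setminus O$ null. A definable function of one variable is constant or strictly monotone on each of finitely many pieces. A definable null subset of $\mathbb R$ is finite.
- **(O4)** The finite members of a definable family of sets have bounded cardinality.
- **(O5)** If $\chi$ is definable and locally Lipschitz and $a(\cdot)$ is locally absolutely continuous, then for almost every $t$, $\frac d{dt}\chi(a(t))=\langle\xi,\dot a(t)\rangle$ for all $\xi\in\partial\chi(a(t))$.

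**Lemma A.1.** Let $\theta(\cdot)$ be locally absolutely continuous, with the data fixed. For almost every $t$, we have $p\cdot\frac d{dt}F(\theta(t))=\langle g,\dot\theta(t)\rangle$ for all $p$ and all $g\in\mathcal G(\theta(t),p)$.

*Proof.* Take a time at which all variables are differentiable and (O5) holds for each (I3) and for each coordinate of each (I4). For any backward pass, every instruction then satisfies

$$\langle\bar y,\dot y\rangle=\sum_x\langle\delta_{y\to x},\dot x\rangle .$$

For (I1) and (I2) this is the product rule. For (I3) and (I4) it is (O5), extended by linearity to the span $\Lambda$. Sum over all instructions. The messages received by created variables appear on both sides and cancel, which leaves $p\cdot\dot F=\langle g,\dot\theta\rangle$. ∎

**Lemma A.2.** Let $(E_\pi)$ be a definable family of sets of triples $(z,\xi,s)\in\mathbb R^k\times[-1,1]^D\times\mathbb R_+$. Assume that every definable map $z\mapsto(z,\xi(z),s(z))\in E_\pi$ on an open set, with $\xi$ of class $C^1$, satisfies $s(z)\|\nabla\xi(z)\|_F\ge1$ almost everywhere. Put $s_\pi(z)=\inf\{s:(z,\xi,s)\in E_\pi\}$. Then there is $C$, independent of $\pi$, such that $\int_Qdz/s_\pi(z)\le Ca^{k-1}$ for every axis-parallel cube $Q$ of side $a$.

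*Proof.* Let $Z_\pi=\{s_\pi<\infty\}$ and $\eta>0$. By (O2), choose $(z,\xi(z),s(z))\in E_\pi$ with $s(z)\le s_\pi(z)+\eta$ on $Z_\pi$, definably in $(z,\pi,\eta)$. Let $O$ be the open set given by (O3) for $\xi$.

Fix a coordinate $\xi_j$ and a line parallel to the $i$-th axis. By (O3), the level set $\{\xi_j=v\}$ on this line is finite for all but finitely many $v$. By (O4) it then has at most $M$ points, with $M$ independent of $v$, the line, $\pi$ and $\eta$. The area formula bounds the integral of $|\partial_i\xi_j|$ over the part of the line in $O$ by $2M$. Hence

$$\int_{Q\cap Z_\pi}\frac{dz}{s_\pi(z)+\eta}\le\int_{Q\cap O}\sum_{i,j}|\partial_i\xi_j|\,dz\le2kDM\,a^{k-1}.$$

Let $\eta\to0$ and use monotone convergence. ∎

## B Proof of Theorem 2.5

**Step 1: Selecting neurons.** Fix a backward pass that produces $g$. Let $\mathcal X$ be the list of all vectors of $\mathbb R^m$ involved: trained vectors, created vectors, and their messages and adjoints. For each coordinate $j$, let $\Psi_j$ collect the products $x_jx'_j$ for $x,x'\in\mathcal X$, together with the $\zeta_j$ of all instructions (I4). Then $\Psi_j\in\mathbb R^N$ for an $N$ that depends only on the architecture.

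By Carathéodory's theorem for cones, there are indices $j_1,\dots,j_N$ and numbers $t_i\ge0$ with

$$\sum_{j=1}^m\Psi_j=\sum_{i=1}^Nt_i^2\,\Psi_{j_i}.\tag{3}$$

**Step 2: The map $\Pi$.** By (3), the linear map $x\mapsto(t_ix_{j_i})_{i\le N}$ is an isometry on $V=\mathrm{span}\,\mathcal X$. Let $U:\mathbb R^m\to\mathbb R^N$ equal this map on $V$ and vanish on $V^\perp$, so that $U^\top U$ is the projector onto $V$. Let $\Pi$ fix scalars, send a vector $v$ to $Uv$, and send a matrix $W$ to $UWU^\top$. Since $\|U\|_{\rm op}\le1$, the map $\Pi$ increases neither norm.

**Step 3: The forward pass.** We check by induction that at $\Pi\theta$ each scalar is unchanged and each vector $v$ becomes $Uv$. For (I1), $(UWU^\top)Uu=UWu$ because $u\in V$, and likewise for $W^\top$. For (I2), $U$ is an isometry on $V$. For (I3) there is nothing to check. For (I4), $\sigma(t_iu_{j_i};a)=t_iv_{j_i}=(Uv)_i$ by homogeneity. Thus $F(\Pi\theta)=F(\theta)$.

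**Step 4: The backward pass.** Transform all messages in the same way as the parameters, and use $t_i^2\zeta_{j_i}$ in place of the $\zeta_j$. The rules for (I1)–(I3) hold as in Step 3.

For (I4), homogeneity gives $\partial\sigma(tu;a)=\{(\xi_u,t\xi_a):(\xi_u,\xi_a)\in\partial\sigma(u;a)\}$ when $t>0$. Therefore

$$(\delta,\zeta,\bar v)\in\Lambda_\sigma(u;a)\implies(t\delta,\,t^2\zeta,\,t\bar v)\in\Lambda_\sigma(tu;a),$$

and this is trivially true for $t=0$. The message $\delta_{v\to a}$ is unchanged by (3). So $\Pi g\in\mathcal G(\Pi\theta,p)$.

Finally, the vector blocks of $g$ lie in $V$, and its matrix blocks are sums of terms $xx'^\top$ with $x,x'\in V$. Hence $\Pi^\top\Pi g=g$, which is the last identity. ∎

## C Proofs of Theorem 2.6, Theorem 2.7 and Corollary 2.8

**Proof of Theorem 2.6.** By Theorem 2.5, the infimum defining $\mu_B$ can be restricted to $m=N$. It is then definable by (O1).

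Let $E_{\omega,B}$ be the set of triples $(F(\theta),\theta/B,B\|g\|)$, where $\theta$ has width $N$, $\|\theta\|_{\rm op}\le B$, $\|p\|=1$ and $g\in\mathcal G(\theta,p)$. The entries of $\theta/B$ lie in $[-1,1]$.

Consider a definable $C^1$ map with $F(\theta(z))=z$. Apply Lemma A.1 on lines parallel to the axes and use Fubini's theorem; the exceptional set is definable, hence measurable. For almost every $z$ we get $p_i=\langle g,\partial_i\theta(z)\rangle$ for all $i$ and all admissible $(p,g)$. Hence $1\le\|g\|\,\|\nabla\theta(z)\|_F$. Lemma A.2 now applies, with $s_\pi=B\mu_B$. ∎

**Proof of Theorem 2.7.** Here $k=1$, so Theorem 2.6 gives $\int_{\mathbb R}dz/\mu_B(z)\le cB$. Write $\ell(t)=\ell(\theta(t))$. At almost every time with $\|\theta\|_{\rm op}\le B$ and $\dot\theta\ne0$, the inclusion (1) gives $\|\dot\theta\|\ge\mu_B(\ell(t))$, so

$$\|\dot\theta\|=\frac{-\dot\ell}{\|\dot\theta\|}\le\frac{-\dot\ell}{\mu_B(\ell(t))}.$$

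The function $\ell(t)$ is nonincreasing and locally absolutely continuous. Integrating and substituting $z=\ell(t)$ gives the bound. ∎

**Proof of Corollary 2.8.** The length $\mathcal L$ of the trajectory on $[0,T)$ is at most $cB$. The matrix $\dot W$ is a sum of $q$ messages of rank at most one, so $\|\dot W\|_*\le\sqrt q\,\|\dot\theta\|$. This gives the first claim.

For the second, let

$$H=\sum_W\int_{\{t<T,\ \dot\theta\neq0\}}\frac{\dot W\dot W^\top+\dot W^\top\dot W}{\|\dot\theta\|}\,dt .$$

This matrix is positive semidefinite with trace at most $2\mathcal L$. Let $P$ project onto its top $r$ eigenvectors. For a unit vector $v\in\ker P$ we have $v^\top Hv\le2\mathcal L/r$. By Cauchy–Schwarz,

$$\|\Delta(t)v\|\le\int_0^T\|\dot Wv\|\le(v^\top Hv)^{1/2}\mathcal L^{1/2}\le\mathcal L\sqrt{2/r},$$

and the same holds for $\Delta(t)^\top v$. Conclude with $\Delta-P\Delta P=(I-P)\Delta+P\Delta(I-P)$. ∎

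## D Proof of Proposition 2.9

### D.1 Upper bound

We make the selection in Lemma A.2 explicit. Take $d=n$, so that $N$ is polynomial in $nL$. Fix the data, $B$ and $\eta>0$. Let $\mathcal C_\eta$ be the set of all parameters of width $N$, together with their forward pass and a backward pass of seed $1$, such that:

- the entries of $\theta$ lie in $[-B,B]$;
- the entries of all messages and of all $\zeta_j$ are at most $1/\eta$ in absolute value;
- every preactivation is either zero or at least $\eta$ in absolute value.

This set is compact. It is described without quantifiers by $(nL)^{O(1)}$ polynomials of bounded degree in $(nL)^{O(1)}$ variables.

On each nonempty level set $\{\ell=z\}\cap\mathcal C_\eta$, select the lexicographically smallest point among those that minimize $\|g\|$. For this selection, the set $\{z:\theta_j(z)=v\}$ is described by a formula of polynomial size with two blocks of quantifiers.

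Quantifier elimination with a fixed number of blocks has singly exponential complexity (Basu et al., 2006, Theorem 14.16). So this set is described by $2^{(nL)^{O(1)}}$ univariate polynomials of degree $2^{(nL)^{O(1)}}$. If it is finite, its points are roots of these polynomials. The proof of Lemma A.2 therefore runs with $M\le2^{(nL)^{O(1)}}$. As $\eta\to0$, the least value of $\|g\|$ at level $z$ decreases to a limit that is at most $\mu_B(z)$. Monotone convergence gives the bound on $c$.

### D.2 Lower bound

We encode an iterated tent map in the samples, as in Nesterov's Chebyshev–Rosenbrock functions (Gürbüzbalaban and Overton, 2012).

**Step 1: The samples.** The network is $\sum_ja_j\mathrm{ReLU}(w_j\cdot x)$, with neurons $j=(k,s)$ for $1\le k\le K$ and $s=\pm1$. The input space has an orthonormal basis made of one vector $u_j$ per neuron and of vectors $e_{k,s}$ for $1\le k\le K+1$. Neuron $j=(k,s)$ owns four labelled samples:

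$$u_j\mapsto5,\qquad u_j+e_{k+1,\pm}-2s\,e_j\mapsto5-4s,\qquad e_j\mapsto3 .$$

For $j=(1,+)$, the last one is replaced by the weak sample $\eta e_j\mapsto3\eta$, with $\eta>0$ small. The four inputs owned by $j$ form a basis of $V_j=\mathrm{span}(u_j,e_j,e_{k+1,+},e_{k+1,-})$. Let $v_j$ be the projection of $w_j$ onto $V_j$, and let $z_j=a_jv_j$.

**Step 2: The valley.** Let $J(t)=1-2|t|$. For $\tau\in[0,\frac12]$ put $t_{1,+}=\tau$, $t_{1,-}=1$, and $t_{k,\pm}=J^{k-1}(\tau)$ for $k\ge2$. Define

$$Z_j(\tau)=5u_j+(2+t_j)e_j+2s\,t_j\,(e_{k+1,+}+e_{k+1,-}).$$

Initialize with $z_j=Z_j(0)$ and $a_j=\|v_j\|$. The coordinates of $w_j$ outside $V_j$ are set to $-10$ along the $u$'s and to $-1$ along the $e$'s.

Call $\theta$ *regular* if these outside coordinates have their initial values, $a_j=\|v_j\|\in(2,3)$ for all $j$, and each neuron is strictly active on its own samples. At a regular point, neuron $j$ is strictly inactive on every sample outside $V_j$. So $\dot w_j\in V_j$, and conservation of $a_j^2-\|w_j\|^2$ maintains $a_j=\|v_j\|$. Regularity can therefore be lost only through one of its strict inequalities.

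At a regular point with $z=Z(\tau)$, the prediction at $e_{k+1,\pm}$ for $k<K$ is

$$2+t_{k+1,\pm}+\mathrm{ReLU}(2t_{k,+})+\mathrm{ReLU}(-2t_{k,-})=3 .$$

The other samples are also fitted exactly, except for the weak one, whose residual is $\eta(\tau-1)$.

**Step 3: The flow follows the valley.** The initial loss is $\eta^2/2$, so every residual stays at most $\eta$ in absolute value. Put $\tau(t)=z_{1,+}\cdot e_{1,+}-2$. While $\theta$ is regular, the bound on the weak residual gives $\tau\ge0$. If also $\tau\le\frac12$, solving for the $z_j$ in increasing order of $k$ gives $\|z-Z(\tau)\|\le C_K\eta$. Since $26\le\|Z_j\|^2\le42$, the strict inequalities hold with a uniform margin when $\eta$ is small. So the trajectory stays regular until $\tau=\frac12$.

This happens in finite time. Indeed, $-\dot w_j/a_j$ is the sum of $r_ix_i$ over the four samples owned by $j$, plus the terms of the samples $e_{k+1,\pm}$ with weights in $[0,1]$. Solving in decreasing order of $k$ gives $\|r\|\le C_{K,\eta}\|\dot\theta\|$. While $\tau\le\frac12$ we have $\|r\|\ge\eta/2$, so the loss decreases at a rate bounded away from zero.

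**Step 4: Conclusion.** As $\tau$ goes from $0$ to $\frac12$, the value $J^{K-1}(\tau)$ crosses $[-1,1]$ exactly $2^{K-3}$ times. So $z_{K,+}\cdot e_{K,+}$ has total variation at least $2^{K-3}$ for small $\eta$. Its speed is at most $6\|\dot\theta\|$, so the length is at least $2^{K-6}$. All $2K(4K+3)$ parameters stay in $[-10,10]$, so $\|\theta\|_{\rm op}\le40K$. Hence $c\ge2^{K-6}/(40K)$. ∎

## E Proof of Theorem 3.1

**Step 1: A slope bound without a norm constraint.** Let $\kappa(z)=\min\{1,\inf_{B\ge1}B\mu_B(z)\}$, a definable function. By Theorem 2.6, for almost every $z$ we have $\mu_B(z)>0$ for all integers $B$. This extends to all $B$, since $\mu_B$ is nonincreasing in $B$.

By (O3), $1/(B\mu_B(z))$ has a limit as $B\to\infty$. By Theorem 2.6 and Fatou's lemma, this limit is finite almost everywhere. So $\kappa>0$ almost everywhere.

By (O3) again, $\kappa$ is continuous and positive on an open set whose complement $\Sigma$ is definable and null. Thus each $z\notin\Sigma$ has constants $\epsilon,\kappa>0$ such that, at every width,

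$$\|F(\theta)-z\|\le\epsilon,\quad g\in\mathcal G(\theta,p)\quad\implies\quad(1+\|\theta\|_{\rm op})\|g\|\ge\kappa\|p\|.\tag{4}$$

**Step 2: Proof of (i).** Take $F=\ell$, so that $\Sigma$ is finite. The energy identity gives $\|\theta(t)\|_{\rm op}\le\|\theta(0)\|_{\rm op}+C\sqrt t$. If the limit of the loss were outside $\Sigma$, then (4) would give $-\dot\ell\ge c'/t$ for large $t$, with $c'>0$. This contradicts the lower bound on the loss.

**Step 3: Proof of (ii).** Take the predictions as outputs and let $y\notin\Sigma$. The flow satisfies $-\dot\theta\in\mathcal G(\theta,r)$. If $r$ vanishes at some time, $\theta$ is constant afterwards. As long as $r\neq0$, (4) gives, for almost every $t\ge T$,

$$-\frac d{dt}\|r\|=\frac{\|\dot\theta\|^2}{\|r\|}\ge\frac{\kappa\|\dot\theta\|}{1+\|\theta\|_{\rm op}}\ge\kappa\frac d{dt}\log(1+\|\theta\|_{\rm op}).$$

Integrating yields $1+\|\theta\|_{\rm op}\le B$. Then $-\frac d{dt}\|r\|\ge\frac\kappa B\|\dot\theta\|\ge\frac{\kappa^2}{B^2}\|r\|$, which gives the other two bounds. ∎

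## F Proof of Theorem 3.2

We take the margins $F_i$ as outputs and all $d$ columns of $W_1$ as trained vectors. Constants may depend on the depth, the data, $B$ and $\delta$, but not on the width.

**Step 1: Homogeneity.** For ReLU, $\Lambda_\sigma(u)$ is spanned by $(1_{u>0},1)$ if $u\ne0$, and equals $\mathbb R^2$ if $u=0$. In both cases $\bar u_ju_j=\bar v_jv_j$. Propagating this identity from the output shows that each layer satisfies $\langle g_l,W_l\rangle=p\cdot F$. Hence, for $g\in\mathcal G(\theta,p)$ and $t>0$,

$$\langle g,\theta\rangle=L\,p\cdot F(\theta),\qquad t^{L-1}g\in\mathcal G(t\theta,p).\tag{5}$$

The second relation follows by multiplying the adjoints of layer $l$ by $t^{L-l}$.

**Step 2: A slope inequality for the margin.** Call $(\theta,p,g)$ *admissible at level* $\gamma\ge0$ if $\theta$ has width $N$, $\|\theta\|\le1$, all $F_i(\theta)\ge\gamma$, $p$ is a probability vector and $0\neq g\in\mathcal G(\theta,p)$. Put

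$$\nu=\frac g{\|g\|},\qquad\varepsilon=1-\langle\nu,\theta\rangle,\qquad s=\|g\|\sqrt{2\varepsilon}+2\sqrt{p\cdot F(\theta)-\gamma},$$

and let $s_*(\gamma)$ be the infimum of $s$ at level $\gamma$.

Set $w_0=\sqrt{1-\|\theta\|^2}$ and $w_i=\sqrt{F_i(\theta)-\gamma}$. The vector $\xi=(\theta,w_0,\dots,w_n)$ ranges over a bounded set. Along a $C^1$ selection $\gamma\mapsto\xi(\gamma)$ we have $F_i'=1+2w_iw_i'$ and $\langle\theta,\theta'\rangle=-w_0w_0'$. By Lemma A.1, almost everywhere,

$$1=\langle g,\theta'\rangle-2\sum_ip_iw_iw_i'=\|g\|\big(\langle\nu-\theta,\theta'\rangle-w_0w_0'\big)-2\sum_ip_iw_iw_i'.$$

We have $\|\nu-\theta\|^2+w_0^2=2\varepsilon$ and $\sum_ip_i^2w_i^2\le p\cdot F-\gamma$. So $1\le s\|\xi'\|$. After rescaling $\xi$ by a constant, Lemma A.2 gives

$$\int_0^\infty\frac{d\gamma}{s_*(\gamma)}<\infty.\tag{6}$$

**Step 3: The smoothed margin.** Now take a gradient flow of any width. Following Lyu and Li (2020), let $S=\lambda^{-1}(\ell)$, so that $F_i\ge S\ge\delta$. Write $\dot\theta=\beta g$, where $\beta=\sum_i|\lambda'(F_i)|$, $p_i=|\lambda'(F_i)|/\beta$ and $g\in\mathcal D(\theta,p)$.

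For both losses $|\lambda'|/\lambda$ is nondecreasing, so $\beta\ge|\lambda'(S)|$. Therefore

$$\dot S=\frac{\|\dot\theta\|^2}{|\lambda'(S)|}\ge\|\dot\theta\|\,\|g\|.\tag{7}$$

For $z\ge0$ we have $\frac12e^{-z}\le|\lambda'(z)|\le\lambda(z)\le e^{-z}$. This gives $\min F\le S+\log2n$ and $p_i\le2e^{-(F_i-\min F)}$. Hence

$$S\le p\cdot F\le S+n+\log2n.\tag{8}$$

**Step 4: Normalizing by the length.** We cannot normalize by $\|\theta\|$, which may be of order $\sqrt m$. Let $D$ be the number of parameters at width $N$, and put

$$A=B\sqrt D,\qquad\rho(t)=2A+\int_0^t\|\dot\theta\|,\qquad u=\frac{\theta-\theta(0)}\rho,\qquad\gamma=\frac S{\rho^L}.$$

Then $\|u\|\le1$ and $\|\theta/\rho\|_{\rm op}\le1$. So $F_i(\theta/\rho)\le R$, where $R=\max_i\|x_i\|$.

At almost every time, let $\Pi$ be the compression of $(\theta,p,g)$. It satisfies $\|\Pi\theta(0)\|\le A$, and so $\|\Pi\theta\|\le\rho-A$. By (5), $\langle g,\theta\rangle>0$. Put $\nu=g/\|g\|$ and $\varepsilon=1-\langle\nu,\theta\rangle/\rho$. The identity $\langle\nu,\theta'\rangle=\langle\Pi\nu,\Pi\theta'\rangle$ gives

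$$A/\rho\le\varepsilon<1,\qquad\|\nu-u\|^2\le2-2\langle\nu,u\rangle\le2\varepsilon+2A/\rho\le4\varepsilon.\tag{9}$$

By (5), $\|g\|=L\,p\cdot F/((1-\varepsilon)\rho)$. Together with (7), (8) and $\dot u=(\dot\rho/\rho)(\nu-u)$, this yields

$$\frac{\dot\gamma}\gamma\ge\frac{L\varepsilon}{1-\varepsilon}\,\frac{\dot\rho}\rho,\qquad\|\dot u\|\le2\sqrt\varepsilon\,\frac{\dot\rho}\rho.\tag{10}$$

In particular $\gamma$ is nondecreasing and stays in $[\gamma_0,R]$, where $\gamma_0=\delta/(2A)^L$.

**Step 5: Conclusion.** By Theorem 2.5 and (5), the triple $(\Pi\theta/\rho,\ p,\ \Pi g/\rho^{L-1})$ is admissible at level $\gamma$, with the same $\varepsilon$. Using (8) and the bound $\rho^{-L}\le(2A)^{1-L}\varepsilon/A$ from (9),

$$s_*(\gamma)\le\frac{LR\sqrt{2\varepsilon}}{1-\varepsilon}+2\sqrt{\frac{n+\log2n}{\rho^L}}\le\frac{C_1\sqrt\varepsilon}{1-\varepsilon}.$$

With (10) this gives

$$\|\dot u\|\le\frac{2}{L\gamma_0}\,\frac{1-\varepsilon}{\sqrt\varepsilon}\,\dot\gamma\le\frac{2C_1}{L\gamma_0}\,\frac{\dot\gamma}{s_*(\gamma)}.$$

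By (6), the length of $u$ is bounded independently of the width. The curve $\theta(0)/\rho$ has length at most $\frac12$ for $\|\cdot\|_{\rm op}$, so $\theta/\rho$ also has bounded length for this norm.

The map $\theta\mapsto f_\theta$ is $L$-Lipschitz on the unit ball of $\|\cdot\|_{\rm op}$. Finally $h_t=f_{\theta/\rho}/\min_iF_i(\theta/\rho)$, and the denominator is at least $\gamma_0$. So $(h_t)$ has bounded length. ∎

## G Proof of Theorem 3.3

We use repeatedly that length is lower semicontinuous under pointwise convergence of curves.

**Proof of (i).** By Theorem 2.7, $\min(\|\theta^m(t)\|_{\rm op},B)$ has total variation at most $cB$. The same then holds for $\min(b,B)$, for every $B$. So $b(t)$ has a limit in $[0,\infty]$.

If this limit is finite, choose $B>\sup b$. On each interval $[0,T]$ we have $\|\theta^m\|_{\rm op}\le B$ for large $m$, so the predictors have length at most $LB^{L-1}\cdot cB$ there. Let $m\to\infty$ and then $T\to\infty$.

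**Proof of (ii).** Choose $T$ at which the residual of $f_T$ is smaller than the $\epsilon$ of Theorem 3.1(ii). That theorem then applies to $\theta^m$ for all large $m$, with a common bound $B$. So the predictors have length at most $Ce^{-t/C}$ after any time $t\ge T$, and so does their limit. Combined with locally uniform convergence, this gives both claims.

**Proof of (iii).** After shifting time, the hypotheses of Theorem 3.2 hold for all large $m$, with common $B$ and $\delta$. So the normalized limit $h_t$ has finite length and converges to some $h$. It remains to identify $h$. We use the notation of Appendix F.

We have $\rho(t)\le2A+C\sqrt t$ and $\dot\rho=\beta\|g\|\ge\frac12e^{-R\rho^L}L\delta/\rho$. So $\rho(t)$ is bounded at each time and tends to infinity, in both cases uniformly in $m$. Also $\int\varepsilon\,d\log\rho\le C$ by (10).

For each integer $j$, choose $T_j$ such that $\log\rho$ increases by at least $j$ on $[j,T_j]$, for all large $m$. Then choose $m$ such that the normalized predictor is within $1/j$ of $h_t$ on this interval. Finally choose a time in the interval at which (1) and (9) hold and $\varepsilon\le2C/j$. Along this sequence of networks, $\varepsilon\to0$, $\rho\to\infty$, and the normalized predictors converge to $h$.

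Add the forward passes of the given test inputs to the architecture, with zero messages. Let $\Pi$ be the compression of $(\theta/\rho,\ p,\ g/\rho^{L-1})$ for this larger architecture. Its target width is fixed, and it preserves the test predictions by Step 3 of Appendix B. By (9),

$$\|\Pi\theta/\rho-\Pi\nu\|\le\|u-\nu\|+\|\Pi\theta(0)\|/\rho\to0 .$$

The hidden adjoints at $\theta/\rho$ are averages of ordinary backpropagated vectors, so they have norm at most $1$. Compression preserves these norms. Along a subsequence, $\Pi\theta/\rho$, $p$ and the compressed backward pass therefore converge. Call the first two limits $\theta^*$ and $p^*$.

The graph of $\Lambda_\sigma$ is closed for ReLU, so the limit of the backward passes is a backward pass at $\theta^*$. Put $\gamma^*=\min_iF_i(\theta^*)\ge\gamma_0$. By (8), $p^*$ is supported on the indices that attain this minimum. By (5), $\|g\|/\rho^{L-1}\to L\gamma^*$. Hence

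$$L\gamma^*\theta^*\in\mathcal G(\theta^*,p^*).$$

The parameter $\theta^\circ=(\gamma^*)^{-1/L}\theta^*$ agrees with $h$ on the given inputs. By (5) it satisfies (2), with $\alpha$ a positive multiple of $p^*$. Each of its weight matrices is a sum of one rank-one term per training sample, so it has rank at most $n$. ∎
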